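# A Square-Root On-Line Rule for a Two-Step Inertial Algorithm for Variational Inequalities over Split Common Fixed Point Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone and Lipschitz continuous variational inequality over the solution set of a split common fixed point problem with multiple output sets. The mappings are demicontractive and satisfy the demiclosedness principle. Kang, Feng and Wang solved this problem by a two-step inertial algorithm in which the inertial coefficients are capped by constants $\bar\theta,\bar\delta$ and the inertial terms are truncated at a length $\eta_k=o(\alpha_k)$, where $\alpha_k$ is the steepest descent step. We prove that the same algorithm converges strongly with $\eta_k=o(\sqrt{\alpha_k})$ if $\bar\theta+\bar\delta<1$. This also holds if $\{\alpha_k\}$ and $\{\eta_k\}$ are nonincreasing and $(\bar\theta,\bar\delta)$ lies in an explicit set $\mathcal R$, which contains $(0,1]\times(0,7/8]$ and the whole positive diagonal. Infinite-dimensional examples show that neither the square root nor $\mathcal R$ can be improved in this generality. In particular, for $\alpha_k=k^{-r}$ and $\eta_k=k^{-s}$ with $0<r\le1$ and $s>0$, convergence for all admissible data and starting indices holds exactly when $s>r/2$ inside $\mathcal R$, and exactly when $s>r$ outside $\mathcal R$.

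**Keywords.** Demicontractive mapping; On-line rule; Split common fixed point problem; Two-step inertial method; Variational inequality.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, let $\Omega\subset\mathscr H$ be nonempty, closed and convex, and let $F:\mathscr H\to\mathscr H$. The *variational inequality problem* $\mathrm{VIP}(F,\Omega)$ asks for $u^*\in\Omega$ with

$$\langle Fu^*,u-u^*\rangle\ge0,\qquad\forall u\in\Omega.\tag{1.1}$$

When $\Omega$ is a fixed point set, the projection onto it is rarely available. Yamada's hybrid steepest descent method [19] avoids this projection by alternating a fixed point step with a short step along $-F$.

The sets $\Omega$ studied here descend from the *split feasibility problem* of Censor and Elfving [3]. Reich, Truong and Mai [15] allowed several output spaces $\mathscr H_1,\dots,\mathscr H_N$, reached through bounded linear operators $A_i:\mathscr H\to\mathscr H_i$. Wang [17] then considered demicontractive mappings $T_0,\dots,T_N$ and the *split common fixed point problem with multiple output sets*, whose solution set is

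$$\Omega=\mathrm{Fix}(T_0)\cap\bigcap_{i=1}^NA_i^{-1}\big(\mathrm{Fix}(T_i)\big).\tag{1.2}$$

In 2026, extending a one-step inertial method of Thuy and Tung [16], Kang, Feng and Wang [8] proposed the following algorithm for (1.1)–(1.2):

$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2}),\\ y^k=\beta_kw^k+(1-\beta_k)T_0w^k,\\ z^k=y^k-\tilde\gamma_k\sum_{i=1}^NA_i^*(I-T_i)A_iy^k,\\ x^{k+1}=z^k-\alpha_kFz^k.\end{cases}\tag{1.3}$$

Here $\tilde\gamma_k$ is a self-adaptive step size. The inertial parameters follow the *on-line rule*

$$\theta_k=\min\Big\{\bar\theta,\frac{\eta_k}{\|x^k-x^{k-1}\|}\Big\},\qquad\delta_k=-\min\Big\{\bar\delta,\frac{\eta_k}{\|x^{k-1}-x^{k-2}\|}\Big\},\tag{1.4}$$

where $\bar\theta,\bar\delta,\eta_k>0$ and $\eta_k/0=\infty$. They proved strong convergence when $\eta_k/\alpha_k\to0$. This condition makes the inertial terms negligible even against the vanishing step $\alpha_k$, so that they can be treated as errors.

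Inertia, which goes back to Polyak [14], is known to tolerate more in other settings. For the proximal point algorithm with one inertial term and $0\le\theta_k\le\bar\theta<1$, Alvarez and Attouch [1] obtained weak convergence from the second-order condition $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$. Their argument relies on the inertial coefficient being nonnegative, whereas $\delta_k<0$ in (1.3).

Another line of work dispenses with on-line rules and restricts the inertial parameters instead. See [1, 5, 10] for one inertial term, [7, 13] for weak convergence with two terms, and Okeke, Adamu and Okorie [12] for strong convergence with two terms in the split feasibility problem. Such restrictions depend on how strongly the underlying steps are relaxed. Under the hypotheses of [8] on the relaxation parameters, no fixed pair $\theta>0>\delta$ is safe without a rule (Remark 4.6).

It is therefore natural to ask how large $\eta_k$ may be. In this paper we keep the algorithm and all the other hypotheses of [8], and we prove the following.

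1. The condition $\eta_k^2/\alpha_k\to0$ suffices if $\bar\theta+\bar\delta<1$. For nonincreasing $\{\alpha_k\}$ and $\{\eta_k\}$, it suffices on a larger explicit set $\mathcal R$ of pairs $(\bar\theta,\bar\delta)$ (Theorem 3.2).
2. For no pair $(\bar\theta,\bar\delta)$ can $o(\sqrt{\alpha_k})$ be replaced by $O(\sqrt{\alpha_k})$. Outside $\mathcal R$, even $\eta_k=O(\alpha_k)$ can fail for nonincreasing sequences. Without monotonicity, this failure occurs whenever $\bar\theta+\bar\delta>1$ (Theorem 4.1). The counterexamples are infinite-dimensional and start at a suitably large index.

To our knowledge, neither the square-root rule for (1.3)–(1.4) nor its range of validity has been determined before.

The proof sums the energy inequalities with weights defined by a backward recursion. For one inertial term, such weights were used by Attouch and Cabot [2]; see also Combettes and Glaudin [4]. In that case they are automatically positive. With a negative second term they may change sign. We show that $\mathcal R$ is exactly the set on which the truncation (1.4), at a common level for both terms, keeps them nonnegative. We also show that a negative weight can be converted into an orbit that does not converge strongly.

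## 2. Preliminaries

We denote weak and strong convergence by $\rightharpoonup$ and $\to$, and we put $r^+=\max\{r,0\}$.

**Definition 2.1.** Let $F,T:\mathscr H\to\mathscr H$.

(1) $F$ is *$\mu$-strongly monotone*, where $\mu>0$, if $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

(2) $T$ is *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$ for all $x\in\mathscr H$ and $p\in\mathrm{Fix}(T)$.

(3) $I-T$ is *demiclosed at the origin* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

**Lemma 2.2** ([11]). *If $T$ is $\kappa$-demicontractive, then $\mathrm{Fix}(T)$ is closed and convex, and*

$$2\langle x-Tx,x-p\rangle\ge(1-\kappa)\|x-Tx\|^2,\qquad\forall x\in\mathscr H,\ p\in\mathrm{Fix}(T).$$

**Lemma 2.3** (see [19]). *If $F$ is strongly monotone and Lipschitz continuous, and $\Omega$ is nonempty, closed and convex, then (1.1) has exactly one solution.*

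**Lemma 2.4** ([18]). *Let $s_k\ge0$ satisfy $s_{k+1}\le(1-a_k)s_k+a_kb_k+e_k$, where $a_k\in[0,1]$, $\sum a_k=\infty$, $\limsup b_k\le0$, $e_k\ge0$ and $\sum e_k<\infty$. Then $s_k\to0$.*

## 3. The Square-Root Rule and Strong Convergence

We work under the assumptions of [8].

**(A1)** $\mathscr H_0=\mathscr H,\mathscr H_1,\dots,\mathscr H_N$ are real Hilbert spaces, and each $A_i:\mathscr H\to\mathscr H_i$ is bounded and linear.

**(A2)** $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz continuous.

**(A3)** For $0\le i\le N$, $T_i:\mathscr H_i\to\mathscr H_i$ is $\kappa_i$-demicontractive and $I-T_i$ is demiclosed at the origin.

**(A4)** The set $\Omega$ in (1.2) is nonempty.

With $\tau=\min_{1\le i\le N}(1-\kappa_i)$, the conditions on the control parameters are as follows.

**(C1)** $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

**(C2)** $\rho_k\in(0,\tau)$ and $\liminf\rho_k(\tau-\rho_k)>0$.

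**(C3)** $\beta_k\in(\kappa_0,1)$ and $\liminf(\beta_k-\kappa_0)(1-\beta_k)>0$.

Put $g^k=\sum_{i=1}^NA_i^*(I-T_i)A_iy^k$ and $\Sigma_k=\sum_{i=1}^N\|(I-T_i)A_iy^k\|^2$. The step size is

$$\tilde\gamma_k=\rho_k\Sigma_k/\|g^k\|^2\quad\text{if }g^k\ne0,\qquad\tilde\gamma_k=0\quad\text{otherwise}.\tag{3.1}$$

The iteration starts at any index $k_0\ge2$, from arbitrary points $x^{k_0-2},x^{k_0-1},x^{k_0}$.

**Definition 3.1.** For $a,b>0$, let $h_{-1}=0$, $h_0=1$ and $h_{n+1}=ah_n-bh_{n-1}$. Let $m\in\{1,2,\dots\}\cup\{\infty\}$ be the supremum of those $n$ for which $h_0,\dots,h_n\ge0$. The set $\mathcal R$ consists of the pairs $(a,b)$ that satisfy one of the following:

**(R1)** $a=b$;

**(R2)** $a>b$ and $b\sum_{n=1}^mh_n\le1$;

**(R3)** $\displaystyle a<b\le\min\Big\{1,\ \frac{(1+a)(1+a^2)}{1+2a},\ \frac{1+a+a^2+a^4}{1+a+2a^2}\Big\}$.

Our main result is the following.

**Theorem 3.2.** *Assume (A1)–(A4), (C1)–(C3), and one of the following conditions:*

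**(D1)** *$\eta_k^2/\alpha_k\to0$ and $\bar\theta+\bar\delta<1$;*

**(D2)** *$\eta_k^2/\alpha_k\to0$, the sequences $\{\alpha_k\}$ and $\{\eta_k\}$ are nonincreasing, and $(\bar\theta,\bar\delta)\in\mathcal R$;*

**(D3)** *$\eta_k/\alpha_k\to0$.*

*Then the sequence $\{x^k\}$ generated by (1.3), (1.4) and (3.1) converges strongly to the unique solution $u^*$ of $\mathrm{VIP}(F,\Omega)$.*

Case (D3) is [8, Theorem 3.1]. We include it because the same proof covers it.

**Remark 3.3.** Put $S_n=h_0+\dots+h_n$ and $S_{-1}=0$. Summing the recursion for $h_n$ gives

$$S_n=1+aS_{n-1}-bS_{n-2},\qquad n\ge1.\tag{3.2}$$

The set $\mathcal R$ contains all pairs with $b\le a\le1$. Indeed, if $b<a\le1$, then (3.2) gives $h_n\le1-bS_{n-2}\le1$ for $1\le n\le m$. Hence

$$b(S_n-1)=bS_{n-2}+b(h_{n-1}-1)+bh_n\le1-(1-b)h_n\le1.$$

It also contains all pairs with $a<b\le7/8$. For this it suffices that $8a^3+8a^2-6a+1$ and $8a^4-6a^2+a+1$ be nonnegative on $(0,1)$. The first is positive for $a<1/8$ and equals $(1-3a)^2+a^2(8a-1)$. The second is at least $8a^4-5a^2+1>0$. Thus $(0,1]\times(0,7/8]\subset\mathcal R$.

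We need three lemmas. Throughout, we write

$$v^k=x^k-x^{k-1},\qquad d_k=-\delta_k,\qquad D_k=\|w^k-y^k\|^2+\|y^k-z^k\|^2.$$

By (1.4), $\theta_k\|v^k\|\le\eta_k$ and $d_k\|v^{k-1}\|\le\eta_k$. The first lemma is a reformulation of [8, Lemma 3.3].

**Lemma 3.4.** *There are constants $\sigma,M_0>0$ such that, for all $u\in\Omega$ and $k\ge k_0$,*

$$\|z^k-u\|^2\le\|w^k-u\|^2-\sigma D_k,\qquad\|(I-T_0)w^k\|^2+\Sigma_k\le M_0D_k.$$

*Proof.* Since $w^k-y^k=(1-\beta_k)(I-T_0)w^k$, Lemma 2.2 gives

$$\|y^k-u\|^2\le\|w^k-u\|^2-\frac{\beta_k-\kappa_0}{1-\beta_k}\|w^k-y^k\|^2.$$

It also gives $2\langle g^k,y^k-u\rangle\ge\tau\Sigma_k$. If $g^k=0$, then $\Sigma_k=0$ and $z^k=y^k$. Otherwise $\|y^k-z^k\|^2=\tilde\gamma_k\rho_k\Sigma_k$. In both cases,

$$\|z^k-u\|^2\le\|y^k-u\|^2-\frac{\tau-\rho_k}{\rho_k}\|y^k-z^k\|^2.$$

Moreover, $\|g^k\|^2\le\Sigma_k\sum_i\|A_i\|^2$ yields $\rho_k^2\Sigma_k\le\|y^k-z^k\|^2\sum_i\|A_i\|^2$. By (C2) and (C3), the numbers $\beta_k-\kappa_0$, $1-\beta_k$, $\rho_k$ and $\tau-\rho_k$ are bounded away from zero. Both assertions follow. ∎

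The next lemma explains the shape of $\mathcal R$.

**Lemma 3.5.** *Let $a,b>0$. Given $t_0,t_1,\ldots\in[0,\infty]$, define $q_n=1$ for $n\le0$ and*

$$q_{n+1}=1+\min\{a,t_n\}\,q_n-\min\{b,t_n\}\,q_{n-1},\qquad n\ge0.\tag{3.3}$$

(1) *If $(a,b)\in\mathcal R$, there is $P\ge1$ such that $0\le q_n\le P$ for all $n$ and all choices of $\{t_n\}$.*

(2) *If $(a,b)\notin\mathcal R$, some choice of $t_n\in\{0,a,b\}$ produces a negative term.*

*Proof.* Let $c=\min\{a,b\}$. The coefficient pair in (3.3) lies on the polygonal line with vertices $(0,0)$, $(c,c)$, $(a,b)$. Hence $q_{n+1}-1$ is a convex combination of

$$0,\qquad c(q_n-q_{n-1}),\qquad aq_n-bq_{n-1}.\tag{3.4}$$

(1) Under (R1), we have $q_n\equiv1$. Two cases remain.

**Case 1.** *(R2) holds.* Then $ab\le1$, so $b<1$. Put $P=1+1/b$, so that $S_j\le P$ for all integers $0\le j\le m$. We claim that every pair $(\xi,\zeta)=(q_n,q_{n-1})$ satisfies

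$$\xi\ge0,\qquad0\le\zeta\le P,\qquad\zeta-\xi\le1/b,\tag{3.5}$$

$$S_{j-1}+h_j\xi-bh_{j-1}\zeta\le P\quad\text{for all integers }0\le j\le m.\tag{3.6}$$

For $j=0$, (3.6) says that $\xi\le P$. The initial pair $(1,1)$ satisfies (3.5) and (3.6).

Suppose that $(\xi,\zeta)$ satisfies them, and let $\xi'$ be the next term. By (3.4),

$$1-b(\zeta-\xi)^+\le\xi'\le\max\{1,\ 1+a\xi-b\zeta\}.$$

Thus $\xi'\ge0$. Since $b<1$, we also have $\xi-\xi'\le\max\{\xi,\zeta\}-1\le1/b$. This proves (3.5) for $(\xi',\xi)$.

Now let $0\le j\le m$. If $\xi'\le1$, then $S_{j-1}+h_j\xi'-bh_{j-1}\xi\le S_j\le P$. Otherwise $\xi'\le1+a\xi-b\zeta$, and

$$S_{j-1}+h_j\xi'-bh_{j-1}\xi\le S_j+h_{j+1}\xi-bh_j\zeta.$$

For $j<m$, the right side is at most $P$ by (3.6). For $j=m<\infty$, it is at most $S_m\le P$, because $h_{m+1}<0\le h_m$. The claim follows by induction.

**Case 2.** *(R3) holds.* Then $a<b\le1$. Suppose that $q_j\ge0$ for all $j\le n$. By (3.4), for $j\le n+1$,

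$$\min\{1,\ 1+aq_{j-1}-bq_{j-2}\}\le q_j\le1+a(q_{j-1}-q_{j-2})^+.\tag{3.7}$$

For these $j$ we deduce in turn that $q_j\le1+aq_{j-1}$, that $q_j-q_{j-1}\le1$, and that $q_j\le1+a$. So we may take $P=1+a$, provided that

$$J:=1+aq_n-bq_{n-1}\ge0.$$

If $q_n\ge1$, then $J\ge(1+a)(1-b)\ge0$. If $q_n<1$, the left inequality in (3.7) gives

$$J\ge1+a-(b-a^2)q_{n-1}-ab\,q_{n-2}.$$

Let $s=\min\{q_{n-3},1\}\in[0,1]$. The upper bounds just obtained give $q_{n-2}\le1+as$. Then (3.7) gives $q_{n-1}\le1+a(1+as-s)$. Since $b>a^2$, the number $J$ is bounded below by an affine function of $s$. Its values at $s=0$ and $s=1$ are

$$(1+a)(1+a^2)-b(1+2a)\qquad\text{and}\qquad1+a+a^2+a^4-b(1+a+2a^2).$$

Both are nonnegative by (R3). Hence $q_{n+1}\ge0$.

(2) Write $\mathsf O$, $\mathsf E$, $\mathsf G$ for the choices $t=0$, $t=\min\{a,b\}$, $t=\max\{a,b\}$. Read a word in these letters from left to right. If it begins with $\mathsf O$, it transforms the latest term $Q$ of the sequence into a term $f(Q)$, where $f$ is affine and does not depend on the earlier terms.

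Since $(a,b)\notin\mathcal R$, one of the rows below applies. In the first row, $1\le n\le m$.

| Case | Word | $f(0)$ | $f(1)$ |
|---|---|---|---|
| $a>b$, $\ b(S_n-1)>1$ | $\mathsf{OG}^n\mathsf{OE}$ | $1-b(S_n-1)$ | $1-b(a-b)S_{n-1}$ |
| $a<b$, first bound in (R3) fails | $\mathsf{OEOG}$ | $(1+a)(1-b)$ | $1-(b-a)$ |
| $a<b$, second bound fails | $\mathsf{OEGG}$ | $(1+a)(1+a^2)-b(1+2a)$ | $1-(1+a)(b-a)$ |
| $a<b$, third bound fails | $\mathsf{OEEGG}$ | $1+a+a^2+a^4-b(1+a+2a^2)$ | $1-(1+a)(b-a)$ |

In the first row, $\mathsf{OG}^n$ produces $S_n-bh_{n-1}Q$, and (3.2) gives $S_n-1-bh_{n-1}=(a-b)S_{n-1}$. The other rows follow by direct substitution.

In every row, $f(0)<0$ and $f(1)<1$. Hence $f(Q)\le Q-\epsilon$ on $[0,1]$ for some $\epsilon>0$. Repeating the word, starting from $Q=1$, produces a negative term after finitely many repetitions. ∎

We now attach weights to a given run of the algorithm. They depend on the whole run and are used only in the analysis.

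**Lemma 3.6.** *Under the hypotheses of Theorem 3.2, there are nonnegative sequences $\{\vartheta_k\},\{c_k\},\{p_k\},\{e_k\}$ and constants $P,\underline p>0$ with the following properties:*

**(W1)** *$p_k=1+\vartheta_kp_{k+1}-c_kp_{k+2}$ and $p_k\le P$;*

**(W2)** *$\sum\alpha_kp_{k+1}=\infty$;*

**(W3)** *$p_k\ge\underline p$ whenever $\|v^k\|>2P\eta_k$;*

**(W4)** *$(\vartheta_k+c_k)\|v^k\|\to0$, $\ \sum e_k<\infty$, and*
$$|\vartheta_k-\theta_k|\,\|v^k\|+|c_{k-1}-d_k|\,\|v^{k-1}\|\le e_k+o(\alpha_k).$$

*Proof.* In all three cases $\eta_k\to0$. Under (D3), take $\vartheta_k=c_k=e_k=0$ and $p_k=P=\underline p=1$.

Under (D1), take $\vartheta_k=\theta_k$, $c_k=d_{k+1}$ and $e_k=0$. Under (D2), take

$$\vartheta_k=\theta_k,\qquad c_k=\min\{\bar\delta,\eta_k/\|v^k\|\},\qquad e_k=\eta_{k-1}-\eta_k.$$

In the latter case,

$$|c_{k-1}-d_k|\,\|v^{k-1}\|=\min\{\bar\delta\|v^{k-1}\|,\eta_{k-1}\}-\min\{\bar\delta\|v^{k-1}\|,\eta_k\}\le e_k.$$

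So (W4) holds under both (D1) and (D2).

For each $n$, solve the recursion in (W1) backwards from $p_n=p_{n+1}=1$. Under (D1), induction shows that all terms lie in $[1-\bar\delta P,P]$, where $P=1/(1-\bar\theta)$ and $1-\bar\delta P>0$. Under (D2), the recursion is (3.3) with reversed indices, $(a,b)=(\bar\theta,\bar\delta)$ and $t=\eta_k/\|v^k\|$. By Lemma 3.5(1), all terms then lie in $[0,P]$. Letting $n\to\infty$ along a diagonal subsequence, we obtain a solution of (W1) with the same bounds.

Under (D1), properties (W2) and (W3) follow from $p_k\ge1-\bar\delta P$.

Under (D2), the inequality $\|v^k\|>2P\eta_k$ implies $c_k<1/(2P)$, and hence $p_k\ge1/2$. This is (W3). Finally, (W1) gives $p_{k+1}+\bar\delta p_{k+3}\ge1$. Since $\{\alpha_k\}$ is nonincreasing,

$$\alpha_{k+2}\le\alpha_kp_{k+1}+\bar\delta\,\alpha_{k+2}p_{k+3}.$$

Summing over $k$ proves (W2). ∎

*Proof of Theorem 3.2.* By Lemmas 2.2 and 2.3, the solution $u^*$ exists and is unique. In all three cases, $\eta_k^2/\alpha_k\to0$. Put

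$$\phi_k=\|x^k-u^*\|^2,\qquad\Delta_k=\phi_k-\phi_{k-1},\qquad Z_k=\|z^k-u^*\|^2,\qquad B_k=1+\max_{j\le k}\|x^j-u^*\|.$$

Then $|\Delta_k|\le2B_k\|v^k\|$ and $\|Fz^k\|^2\le2\|Fu^*\|^2+2\ell^2Z_k$. The letter $M$ denotes positive constants that do not depend on the indices. It may change from line to line.

**Step 1.** *We derive a weighted energy inequality.*

We have

$$2\langle x^k-u^*,v^k\rangle=\Delta_k+\|v^k\|^2,\qquad2\langle x^k-u^*,v^{k-1}\rangle=\Delta_{k-1}+\|v^{k-1}\|^2+2\langle v^k,v^{k-1}\rangle.$$

Expanding $w^k-u^*=(x^k-u^*)+\theta_kv^k-d_kv^{k-1}$ and using (1.4), we get

$$\|w^k-u^*\|^2\le\phi_k+\theta_k\Delta_k-d_k\Delta_{k-1}+3\eta_k\|v^k\|+4\eta_k^2.$$

By strong monotonicity,

$$\phi_{k+1}\le(1-2\mu\alpha_k)Z_k+2\alpha_k\langle Fu^*,u^*-z^k\rangle+\alpha_k^2\|Fz^k\|^2.$$

These two estimates and Lemma 3.4 yield

$$\begin{aligned}\Delta_{k+1}-\theta_k\Delta_k+d_k\Delta_{k-1}\le{}&-\sigma D_k-2\mu\alpha_kZ_k+2\alpha_k\langle Fu^*,u^*-z^k\rangle\\&+\alpha_k^2\|Fz^k\|^2+3\eta_k\|v^k\|+4\eta_k^2.\end{aligned}\tag{3.8}$$

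With the sequences of Lemma 3.6, define

$$U_k=\phi_k+(p_k-1)\Delta_k-c_{k-1}p_{k+1}\Delta_{k-1},\qquad V_k=U_k+\frac\sigma8p_k\|v^k\|^2.$$

Since $|p_k-1|\le P(\vartheta_k+c_k)$, property (W4) provides a sequence $\omega_k\to0$ such that

$$|U_k-\phi_k|\le\omega_kB_k,\qquad\text{and hence}\qquad\phi_k\le V_k+\omega_kB_k.\tag{3.9}$$

Using (W1) and then (W4), we obtain

$$\begin{aligned}U_{k+1}-U_k&=p_{k+1}\big[\Delta_{k+1}-\vartheta_k\Delta_k+c_{k-1}\Delta_{k-1}\big]\\&\le p_{k+1}\big[\Delta_{k+1}-\theta_k\Delta_k+d_k\Delta_{k-1}+2(e_k+o(\alpha_k))B_k\big].\end{aligned}\tag{3.10}$$

We need two estimates for the velocities. First, $\|v^{k+1}\|\le2\eta_k+\|w^k-y^k\|+\|y^k-z^k\|+\alpha_k\|Fz^k\|$, so

$$\|v^{k+1}\|^2\le4\big(4\eta_k^2+D_k+\alpha_k^2\|Fz^k\|^2\big).\tag{3.11}$$

Second,

$$3p_{k+1}\eta_k\|v^k\|\le\frac\sigma8p_k\|v^k\|^2+Mp_{k+1}\eta_k^2.\tag{3.12}$$

This is clear if $\|v^k\|\le2P\eta_k$. Otherwise $p_k\ge\underline p$, and Young's inequality bounds the left side by

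$$\frac{\sigma\underline p}8\|v^k\|^2+\frac{18P}{\sigma\underline p}\,p_{k+1}\eta_k^2.$$

Since $p_{k+1}\ge0$, we may insert (3.8) into (3.10). Together with (3.11) and (3.12), this gives

$$\begin{aligned}V_{k+1}-V_k\le p_{k+1}\Big[&-\frac\sigma2D_k-2\mu\alpha_kZ_k+2\alpha_k\langle Fu^*,u^*-z^k\rangle\\&+M\alpha_k^2(1+Z_k)+M\eta_k^2+o(\alpha_k)B_k\Big]+Me_kB_k.\end{aligned}\tag{3.13}$$

By (3.9), (3.11) and $\phi_{k+1}\le2Z_k+2\alpha_k^2\|Fz^k\|^2$, there is also $M_1>0$ such that

$$V_{k+1}\le M_1(Z_k+D_k+\alpha_k^2+\eta_k^2)+\omega_{k+1}B_{k+1}.\tag{3.14}$$

Choose $\lambda>0$ with $\lambda M_1\le\min\{\mu/2,\sigma/4\}$, and put $\pi_k=\alpha_kp_{k+1}$. Multiply (3.14) by $\lambda\pi_k$ and add the result to (3.13). Let $k_1>k_0$ be so large that the constant in (3.13) satisfies $M\alpha_k\le\mu/2$ for $k\ge k_1$. Since $B_k\ge1$ and $\eta_k^2=o(\alpha_k)$, we find

$$(1+\lambda\pi_k)V_{k+1}\le V_k+\pi_k(\Lambda_k+\epsilon_kB_{k+1})+Me_kB_k,\qquad k\ge k_1,\tag{3.15}$$

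where $0\le\epsilon_k\to0$ and

$$\Lambda_k=2\langle Fu^*,u^*-z^k\rangle-\mu Z_k-\frac{\sigma D_k}{4\alpha_k}\le\frac{\|Fu^*\|^2}{\mu}.$$

**Step 2.** *We show that $\limsup\Lambda_k\le0$.*

As in Maingé's technique [9], only indices with small residuals matter. Suppose that $\Lambda_k\ge\epsilon>0$ along a subsequence. Along it, $\{z^k\}$ is bounded and $D_k=O(\alpha_k)\to0$. Passing to a further subsequence, we may assume that $z^k\rightharpoonup\hat u$. Then $w^k\rightharpoonup\hat u$ and $A_iy^k\rightharpoonup A_i\hat u$.

By Lemma 3.4 and (A3), $\hat u\in\Omega$. Hence $\epsilon\le2\langle Fu^*,u^*-\hat u\rangle\le0$, a contradiction.

**Step 3.** *We show that $\{x^k\}$ is bounded.*

Fix $n>k_1$. For $k_1\le k<n$, inequality (3.15) gives

$$V_{k+1}\le\max\{V_k,MB_n\}+Me_kB_n.$$

Since $\sum e_k<\infty$ and $B_n\ge1$, it follows that $V_k\le MB_n$ for $k_1\le k\le n$. By (3.9), $\phi_k\le MB_n$ for these $k$. After enlarging $M$, this holds for all $k\le n$. Thus $(B_n-1)^2\le MB_n$ with $M$ independent of $n$, and $\{B_n\}$ is bounded.

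**Step 4.** *We show that $x^k\to u^*$.*

Put $a_k=\lambda\pi_k/(1+\lambda\pi_k)$. Then $\sum a_k=\infty$ by (W2). By (3.15) and Step 3,

$$V_{k+1}^+\le(1-a_k)V_k^++a_k\lambda^{-1}(\Lambda_k+M\epsilon_k)^++Me_k.$$

Step 2 and Lemma 2.4 give $V_k^+\to0$. By (3.9), $\phi_k\to0$. ∎

**Remark 3.7.** Theorem 3.2 improves [8, Theorem 3.1] without changing the algorithm or its cost per iteration.

(a) Under (D1) or (D2), the inertial terms may have length $o(\sqrt{\alpha_k})$, and so may be much longer than the steepest descent step.

(b) No relation is imposed between $(\bar\theta,\bar\delta)$ and the relaxation parameters $\beta_k,\rho_k$.

(c) If $\bar\theta=\bar\delta$, then (D2) allows this common value to be arbitrarily large.

**Corollary 3.8.** *Assume (A1) and (A2). Let $C\subset\mathscr H$ and $Q_i\subset\mathscr H_i$ be closed and convex, with $\hat\Omega=C\cap\bigcap_{i=1}^NA_i^{-1}(Q_i)\ne\emptyset$. Assume (C1)–(C3) with all $\kappa_i=0$, and one of (D1)–(D3). Then the algorithm with $T_0=P_C$ and $T_i=P_{Q_i}$ converges strongly to the solution of $\mathrm{VIP}(F,\hat\Omega)$.*

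*Proof.* Metric projections are nonexpansive. They are therefore $0$-demicontractive and satisfy the demiclosedness principle [6]. Their fixed point sets are $C$ and $Q_i$, so Theorem 3.2 applies. ∎

## 4. Examples and Optimality

In this section,

$$\mathscr H=\mathscr H_1=L^2(\mathbb R)\times\mathbb R,\qquad N=1,\qquad A_1=T_1=I,\qquad\beta_k\equiv\beta\in(0,1).$$

Thus $z^k=y^k$, and $\rho_k$ plays no role. We say that the algorithm *fails* if there exist

- a number $\mu>0$, with $F=\mu I$,
- a continuous $0$-demicontractive mapping $T_0$ with $\mathrm{Fix}(T_0)=\{0\}$ and $I-T_0$ demiclosed at the origin,
- a starting index and starting points,

for which $\|x^k\|\to1$. Such data satisfy (A1)–(A4), and $u^*=0$. We call a positive sequence *regular* if it tends to $0$ and the ratio of consecutive terms tends to $1$.

**Theorem 4.1.** *Let $\bar\theta,\bar\delta>0$, and let $\{\alpha_k\}$ satisfy (C1).*

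(1) *If $\{\eta_k\}$ is regular and $\alpha_k=O(\eta_k^2)$, the algorithm fails for every $\beta<(\bar\theta+\bar\delta)/(1+2\bar\theta+2\bar\delta)$.*

(2) *If $(\bar\theta,\bar\delta)\notin\mathcal R$, $\{\eta_k\}$ is regular and $\alpha_k=O(\eta_k)$, the algorithm fails for every $\beta$.*

(3) *If $\bar\theta+\bar\delta>1$ and $\{\alpha_k\}$ is regular, there is a positive periodic sequence $\{\lambda_k\}$ such that the algorithm with $\eta_k=\lambda_k\alpha_k$ fails for every $\beta$.*

We first prescribe an orbit and then fit $T_0$ to it. Define $\Gamma(s)\in L^2(\mathbb R)$ by $\Gamma(s)(t)=(2/\pi)^{1/4}e^{-(t-s)^2}$. Then

$$\langle\Gamma(s),\Gamma(s')\rangle=e^{-(s-s')^2/2},\tag{4.1}$$

and $\Gamma(s)\rightharpoonup0$ as $s\to\infty$. The vectors $\Gamma(s)$ are linearly independent, because the functions $e^{2st}$ are.

**Lemma 4.2.** *Let $\eta_k\to0$, and let $x^k=(R_k\Gamma(s_k),\chi_k)$, where $R_k\to1$, $\chi_k\to0$, and $s_k$ increases strictly to $\infty$. Define $w^k$ by the first line of (1.3) and by (1.4). Suppose that, for some $c>0$ and all large $k$,*

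$$\|w^k\|^2-\|x^{k+1}\|^2-\frac\beta{1-\beta}\|w^k-x^{k+1}\|^2\ge c\,\alpha_k.\tag{4.2}$$

*Then the algorithm fails.*

*Proof.* Since $\|w^k-x^k\|\le2\eta_k$, we have $w^k\rightharpoonup0$ and $\|w^k\|\to1$. So $\{w^k\}$ has no strongly convergent subsequence. The vector $\Gamma(s_k)$ occurs in $w^k$ with coefficient $(1+\theta_k)R_k$, and it does not occur in any earlier $w^j$. Hence the $w^k$ are distinct for large $k$. Choose $k_0$ so that this and (4.2) hold for $k\ge k_0$.

For $\mu\in(0,1/2)$, put

$$z^k=\frac{x^{k+1}}{1-\mu\alpha_k},\qquad\hat w^k=\frac{z^k-\beta w^k}{1-\beta}.$$

Replacing $x^{k+1}$ by $z^k$ changes the left side of (4.2) by at most $M\mu\alpha_k$, with $M$ independent of $\mu$ and $k$. Therefore, for small $\mu$ and all $k\ge k_0$,

$$(1-\beta)\big(\|w^k\|^2-\|\hat w^k\|^2\big)=\|w^k\|^2-\|z^k\|^2-\frac\beta{1-\beta}\|w^k-z^k\|^2>0.$$

Choose radii $0<r_k<\|w^k\|-\|\hat w^k\|$ with $r_k\to0$ such that the closed balls $K_k$ with center $w^k$ and radius $r_k$ are pairwise disjoint. This family of balls is locally finite. Define

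$$T_0x=\begin{cases}\big(1-\|x-w^k\|/r_k\big)\hat w^k,&x\in K_k,\\0,&x\notin\bigcup_kK_k.\end{cases}$$

Then $T_0$ is continuous, $T_00=0$, and $\|T_0x\|<\|x\|$ for $x\ne0$. So $T_0$ is $0$-demicontractive with $\mathrm{Fix}(T_0)=\{0\}$.

To check demiclosedness, let $u_n\rightharpoonup\hat u$ and $u_n-T_0u_n\to0$. On each fixed ball,

$$\|x-T_0x\|\ge\|w^k\|-r_k-\|\hat w^k\|>0.$$

Hence, along a subsequence, either $u_n$ lies in no ball, or $u_n\in K_{k_n}$ with $k_n\to\infty$. In the first case $u_n\to0$. In the second case $u_n-w^{k_n}\to0$. In both cases $\hat u=0$.

Finally, $\beta w^k+(1-\beta)T_0w^k=z^k$ and $z^k-\alpha_k\mu z^k=x^{k+1}$. Thus $\{x^k\}$ is a run of the algorithm with $F=\mu I$, and $\|x^k\|\to1$. ∎

The next lemma turns a negative weight into a periodic radial motion. Every step of this motion falls short of the inertial prediction, and yet the net displacement is zero.

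**Lemma 4.3.** *Let $L\ge3$, and let $\{(\vartheta_k,c_k)\}_{k\in\mathbb Z}$ be $L$-periodic with $(\vartheta_{L-1},c_{L-1})=(\vartheta_L,c_L)=(0,0)$. Put $p_L=p_{L-1}=1$ and $p_k=1+\vartheta_kp_{k+1}-c_kp_{k+2}$ for $k=L-2,\dots,1$. If $p_1<0$, there is an $L$-periodic real sequence $\{\nu_k\}$ such that*

$$\sum_{k=1}^L\nu_k=0\qquad\text{and}\qquad\nu_{k+1}<\vartheta_k\nu_k-c_{k-1}\nu_{k-1}\quad\text{for all }k.\tag{4.3}$$

*Proof.* For an $L$-periodic sequence $\{\nu_k\}$, put $f_k=\nu_k-\vartheta_{k-1}\nu_{k-1}+c_{k-2}\nu_{k-2}$. Since the last two coefficient pairs vanish, $f_1,\dots,f_L$ may be prescribed freely, and they determine $\nu_1,\dots,\nu_L$ successively. The recursion for $p_k$ gives

$$\sum_{k=1}^Lp_kf_k=\sum_{k=1}^L\nu_k.$$

Take $f_1=-1$ and $f_2=\dots=f_L=-\epsilon$. For small $\epsilon>0$, the sum is positive. Now decrease $\nu_L$, keeping periodicity, until the sum is zero. This decreases $f_L$ and leaves $f_1,\dots,f_{L-1}$ unchanged. So all $f_k$ remain negative. ∎

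*Proof of Theorem 4.1.* (1) Put $\varsigma=\bar\theta+\bar\delta$, and choose $c>0$ with $2c\max\{\bar\theta,\bar\delta\}<1$. Let

$$x^k=\big(\Gamma(s_k),(-1)^kc\,\eta_k\big),\qquad s_k-s_{k-1}=\eta_k^{3/2}.$$

Since $\eta_k\to0$ and $\alpha_k=O(\eta_k^2)$, we have $s_k\to\infty$. By regularity and (4.1), $\|v^k\|=(2c+o(1))\eta_k$. Hence $\theta_k=\bar\theta$ and $\delta_k=-\bar\delta$ for large $k$.

The second component of $w^k$ is then $(-1)^kc\,\eta_k(1+2\varsigma+o(1))$. The first component is a fixed affine combination of three unit vectors at mutual distances $O(\eta_k^{3/2})$. Its squared norm is therefore $1+O(\eta_k^3)$, and its distance from $\Gamma(s_{k+1})$ is $O(\eta_k^{3/2})$. So the left side of (4.2) equals

$$4c^2\eta_k^2\Big[\varsigma(1+\varsigma)-\frac\beta{1-\beta}(1+\varsigma)^2+o(1)\Big].$$

The bracket has a positive limit when $\beta<\varsigma/(1+2\varsigma)$. Since $\alpha_k=O(\eta_k^2)$, Lemma 4.2 applies.

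(2) and (3). We proceed in two steps.

**Step 1.** *We find positive $L$-periodic sequences $\{\lambda_k\}$, $\{\xi_k\}$ and an $L$-periodic sequence $\{\nu_k\}$ such that (4.3) holds with*

$$\vartheta_k=\min\{\bar\theta,\lambda_k/\xi_k\},\qquad c_k=\min\{\bar\delta,\lambda_{k+1}/\xi_k\}.\tag{4.4}$$

*In case (2), we also require $\lambda_k\equiv1$.*

In case (2), take the finite list of values $t_n$ from Lemma 3.5(2), reverse it, and append two zeros. The pairs $(\min\{\bar\theta,t_k\},\min\{\bar\delta,t_k\})$ then satisfy the hypothesis of Lemma 4.3, which provides $\{\nu_k\}$. The finitely many inequalities in (4.3) are strict. They therefore persist when each $t_k=0$ is replaced by a small positive number. Put $\lambda_k=1$ and $\xi_k=1/t_k$.

In case (3), choose $n$ with $\bar\delta(1+\bar\theta+\dots+\bar\theta^n)>1$. Consider the list of pairs

$$(0,\bar\delta),\ (0,0),\ \underbrace{(\bar\theta,0),\dots,(\bar\theta,0)}_{n},\ (0,0),\ (0,0).$$

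For this list, $p_1=1-\bar\delta(1+\bar\theta+\dots+\bar\theta^n)<0$, and Lemma 4.3 provides $\{\nu_k\}$. Replace all zero entries by positive numbers so small that (4.3) persists and $\vartheta_k\le\bar\theta$, $c_k\le\bar\delta$. Choose the last pair last, with its ratio adjusted so that $\prod_{k=1}^Lc_k/\vartheta_k=1$. Then

$$\lambda_1=1,\qquad\xi_k=\lambda_k/\vartheta_k,\qquad\lambda_{k+1}=c_k\xi_k$$

define periodic sequences satisfying (4.4).

In both cases, we multiply $\{\nu_k\}$ by a small positive constant so that $|\nu_k|<\xi_k$ for all $k$.

**Step 2.** *We construct the orbit.*

Put $\varepsilon_k=\eta_k$ in case (2) and $\varepsilon_k=\alpha_k$ in case (3). Then $\{\varepsilon_k\}$ is regular, $\eta_k=\lambda_k\varepsilon_k$ and $\alpha_k=O(\varepsilon_k)$. By (4.3), there is a periodic sequence $\{\psi_k\}$ with $\psi_k-\psi_{k-1}=\nu_k$. Define

$$x^k=(R_k\Gamma(s_k),0),\qquad R_k=1+\varepsilon_k\psi_k,\qquad s_k-s_{k-1}=\varepsilon_k\sqrt{\xi_k^2-\nu_k^2}.$$

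Then $s_k\to\infty$, because $\sum\varepsilon_k=\infty$. Also $R_k-R_{k-1}=\varepsilon_k(\nu_k+o(1))$. By (4.1),

$$\|v^k\|^2=(R_k-R_{k-1})^2+R_kR_{k-1}\|\Gamma(s_k)-\Gamma(s_{k-1})\|^2=\varepsilon_k^2(\xi_k^2+o(1)).$$

Hence (1.4) and (4.4) give $\theta_k=\vartheta_k+o(1)$ and $d_k=c_{k-1}+o(1)$.

For $|j-k|\le2$, (4.1) gives $\langle x^k,x^j\rangle=R_kR_j+O(\varepsilon_k^2)$. Therefore

$$\begin{aligned}\|w^k\|^2&=R_k^2+2\varepsilon_k\big(\vartheta_k\nu_k-c_{k-1}\nu_{k-1}+o(1)\big),\\ \|x^{k+1}\|^2&=R_k^2+2\varepsilon_k\big(\nu_{k+1}+o(1)\big),\end{aligned}$$

while $\|w^k-x^{k+1}\|^2=O(\varepsilon_k^2)$. By (4.3) and periodicity, the left side of (4.2) is at least a positive multiple of $\varepsilon_k$ for all large $k$, whatever the value of $\beta$. Since $\alpha_k=O(\varepsilon_k)$, Lemma 4.2 completes the proof. ∎

For power sequences, the two theorems give a complete answer.

**Corollary 4.4.** *Let $\bar\theta,\bar\delta>0$, $\alpha_k=k^{-r}$ and $\eta_k=k^{-s}$, where $0<r\le1$ and $s>0$. The algorithm converges strongly to $u^*$ for all data satisfying (A1)–(A4), all parameters satisfying (C2)–(C3), and all starting indices and points, if and only if*

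$$s>\begin{cases}r/2,&(\bar\theta,\bar\delta)\in\mathcal R,\\ r,&(\bar\theta,\bar\delta)\notin\mathcal R.\end{cases}$$

*Proof.* Sufficiency follows from Theorem 3.2 with (D2) or (D3). Necessity follows from Theorem 4.1(1) and (2). ∎

**Example 4.5.** The experiment in [8] uses $\alpha_k=0.3/(k+1)$, $\bar\theta=0.15$, $\bar\delta=0.35$ and $\eta_k=100/(k+1)^s$ with $s=1.5$. The theorem of [8] requires $s>1$, whereas (D1) allows every $s>1/2$. For $\alpha_k=1/k$, Corollary 4.4 gives the following exact conditions.

| $(\bar\theta,\bar\delta)$ | Test in Definition 3.1 | Exact condition |
|---|---|---|
| $(0.15,\,0.35)$ | (R3) holds | $s>1/2$ |
| $(0.3,\,0.9)$ | $0.9>1.417/1.6$, so (R3) fails | $s>1$ |
| $(1.05,\,0.5)$ | $m=3$ and $0.5\cdot1.760125\le1$, so (R2) holds | $s>1/2$ |
| $(1.1,\,0.5)$ | $m=3$ and $0.5\cdot2.041>1$, so (R2) fails | $s>1$ |
| $(10,\,10)$ | (R1) holds | $s>1/2$ |

**Remark 4.6.** In the proof of Theorem 4.1(1), the truncation is eventually inactive. The same orbit therefore shows that, under (A1)–(A4) and (C1)–(C3) alone, no constant parameters $\theta>0>\delta$ guarantee strong convergence.

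Optimality in this section refers to the full class (A1)–(A4). Weaker rules may suffice in finite dimension, for projections, or, in the case of Theorem 4.1(1), for larger $\beta$. For nonmonotone sequences, our results do not decide whether the square-root rule is valid on the line $\bar\theta+\bar\delta=1$.
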